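# Coordinate Descent Methods for DC Minimization without Bounded Nonconvexity: Optimality Conditions and Sharp Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Yuan (2023) introduced CD-SNCA, a coordinate method for minimizing $f+h-g$, where $f$ is smooth, $h$ is separable, and all three functions are convex. Its linear rate was proved under a Luo–Tseng error bound and a *bounded nonconvexity* assumption, which forces $g$ to be smooth. We determine what the error bound gives when $g$ is an arbitrary convex function.

For isolated stationary points, the rate is governed by $h$. It is linear when $h$ is piecewise smooth, as with $\ell_1$ penalties and box constraints. It is $O(t^{-p/(2-p)})$ when the one-sided expansions of $h$ have remainder of order $p\in(1,2)$, and we prove a matching lower bound. For non-isolated stationary points with separated values, the worst-case exponent is $1$, even with box constraints. Adding one rounding move then restores linear convergence for piecewise smooth $h$.

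We also prove the optimality hierarchy with no regularity assumption on $g$, and linear convergence for piecewise linear-quadratic problems with no error bound assumption.

## 1 Introduction

We study the Difference-of-Convex (DC) program

$$\min_{x\in\mathbb R^n}\ F(x)\triangleq f(x)+h(x)-g(x) \tag{1}$$

under four standing hypotheses.

**(i)** $f$ is convex and continuously differentiable, and there are $c_i\ge0$ with $f(x+\eta e_i)\le f(x)+\nabla_if(x)\eta+\frac{c_i}2\eta^2$ for all $x,\eta,i$. Then $\nabla f$ is $L$-Lipschitz for some $L\le\sum_ic_i$ (Nesterov 2012).

**(ii)** $h(x)=\sum_ih_i(x_i)$, with each $h_i$ proper, closed and convex.

**(iii)** $g:\mathbb R^n\to\mathbb R$ is convex.

**(iv)** $F$ is bounded below.

**Coordinate descent for DC programs.** CD-SNCA (Yuan 2023) majorizes $f$ along one coordinate, keeps $h-g$ intact, and minimizes the resulting univariate function globally. Its fixed points are called coordinate-wise stationary. Yuan's analysis compares them with other stationary points, gives an $O(1/\epsilon)$ iteration bound, and derives a linear rate from an error bound.

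**Bounded nonconvexity.** The comparison and the linear rate both use the inequality

$$g(y)\le g(x)+\langle v,y-x\rangle+\tfrac\rho2\|y-x\|^2\qquad(y\in\mathbb R^n,\ v\in\partial g(x)). \tag{2}$$

The comparison needs it at the stationary point, and the rate needs it everywhere. Since (2) makes $g$ differentiable at $x$, the rate theorem excludes the nonsmooth functions $g$ for which the method was designed.

**Contributions.** **(i)** We remove (2) from the optimality hierarchy (Theorem 5.4). **(ii)** We remove (2) from the rate analysis. Under the error bound, for every convex $g$ and every proximal parameter, the objective values converge as follows.

| Stationary points | $h$ | Method | Rate | Theorem |
|---|---|---|---|---|
| isolated | order $2$, e.g. $\ell_1$ or a box | CD-SNCA | linear | 5.7 |
| isolated | order $p\in(1,2)$ | CD-SNCA | $O(t^{-p/(2-p)})$, attained | 5.7, 5.8 |
| separated values | arbitrary | CD-SNCA | $O(1/t)$, sharp exponent | 5.9 |
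| separated values | piecewise smooth | with rounding | linear | 5.10 |

**(iii)** For structured data we remove the error bound too (Theorem 5.11). For piecewise linear-quadratic problems, the $O(1/\epsilon)$ iteration bound becomes $O(\log(1/\epsilon))$.

**Notations.** The norm $\|\cdot\|$ is Euclidean, $e_i$ is the $i$-th unit vector, $g^*$ is the conjugate of $g$, and $F'(x;d)$ is a one-sided directional derivative. For a starting point $x^0\in\operatorname{dom}h$, the set $\mathcal L\triangleq\{x:F(x)\le F(x^0)\}$ is closed.

## 2 Motivating Applications

The models treated by Yuan (2023) show why (2) has to be removed.

• **Application I: Generalized eigenvalue problems.** Here $f(x)=\frac12x^TQx$ with $Q\succ0$, $h=0$, and $g(x)$ is the $\ell_1$, $\ell_2$ or $\ell_\infty$ norm of $Gx$.

• **Application II: Sparse and binary recovery.** Here $f(x)=\frac12\|Gx-y\|^2$. In the sparse model, $h=\mu\|\cdot\|_1$ and $g(x)$ is $\mu$ times the sum of the $s$ largest $|x_i|$. In the binary model, $h$ is the indicator of $[-1,1]^n$ and $g=\mu\|\cdot\|$.

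• **Application III: Generalized linear regression.** Here $f(x)=\frac12\|\sigma(Gx)\|^2$, $h=0$ and $g(x)=\langle y,\sigma(Gx)\rangle$, where $y\ge0$ and $\sigma$ is the ReLU or the absolute value.

Except for trivial data, each $g$ is nondifferentiable at the origin, so (2) never holds globally. Each $h$ is polyhedral. The two models with a Euclidean norm are semialgebraic with bounded level sets, and all the others are piecewise linear-quadratic.

## 3 Related Work

**(i) Error bounds.** Luo and Tseng (1993) and Tseng and Yun (2009) obtain linear rates from an error bound together with separation of the stationary values. Patrascu and Necoara (2015) treat random coordinates. In these works the nonseparable part of the objective is smooth. Dong and Tao (2021) prove linear rates for DCA-type methods when $g$ is a finite maximum of smooth functions.

**(ii) Coordinate methods with nonsmooth $g$.** Deng and Lan (2019) and Maskan et al. (2024) linearize $g$ and obtain sublinear bounds on criticality measures. Yuan, Yuan and Sun (2024) extend CD-SNCA to coupled constraints. They admit Lipschitz $g$ by adding a slack $\epsilon$ to (2), with $\rho$ of order $1/\epsilon$, and report linear rates in that framework. Our estimates have no slack. Theorems 5.8 and 5.9 show that, for (1), the error bound and Lipschitz continuity alone do not give linear convergence.

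**(iii) Directional stationarity.** Pang, Razaviyayn and Alvarado (2017) compute directional points when $g$ is a finite maximum; see also Feng and Yuan (2026). Le Thi, Huynh and Pham Dinh (2026) treat general $g$, with convergence of the whole sequence for finite maxima under a Łojasiewicz inequality. Beck and Hallak (2020) and Greenstein and Hallak (2026) search along positive spanning sets, obtaining stationarity of cluster points and sublinear bounds. Theorem 5.4 adapts their spanning principle to a separable $h$.

**(iv) Primal-dual potentials.** Banert and Boţ (2019) and Liu, Pong and Takeda (2019) analyze full-vector DC methods through potentials containing $g^*$. Theorem 5.11 brings this device to CD-SNCA, together with the polyhedral argument of Robinson (1981); compare Li and Pong (2018).

## 4 Coordinate Descent Methods for DC Minimization

Fix $\theta>0$ and put $a_i\triangleq c_i+\theta$. For $x\in\operatorname{dom}h$, let

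$$\mathcal M_i(x,\eta)\triangleq f(x)+\nabla_if(x)\eta+\tfrac{a_i}2\eta^2+h(x+\eta e_i)-g(x+\eta e_i).$$

By hypothesis (i),

$$\mathcal M_i(x,0)=F(x),\qquad \mathcal M_i(x,\eta)\ge F(x+\eta e_i)+\tfrac\theta2\eta^2. \tag{3}$$

In particular, $\mathcal M_i(x,\cdot)$ attains its minimum.

▶ **Coordinate moves.** *Move $i$* replaces $x$ by $x+\eta e_i$, where $\eta$ is a global minimizer of $\mathcal M_i(x,\cdot)$. Yuan's **CD-SNCA** performs, at iteration $t$, a move $i^t$ drawn uniformly and independently from $\{1,\dots,n\}$. Ties may be broken by any rule that depends on the past.

▶ **A rounding move.** Call $h$ *piecewise smooth with constant $H$* if each $h_i$ has a finite set of *kinks* $K_i\subset\operatorname{dom}h_i$ with two properties: $K_i$ contains all finite endpoints of $\operatorname{dom}h_i$, and $h_i$ has an $H$-Lipschitz derivative on each component of $\operatorname{dom}h_i\setminus K_i$. Let $\gamma\in(0,\infty]$ be the least distance between two kinks of the same $h_i$.

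For $\tau\ge0$, obtain $x[\tau]$ by replacing each $x_i$ with $\operatorname{dist}(x_i,K_i)\le\tau$ by its nearest kink, choosing the smaller one in a tie. *Move $0$* replaces $x$ by a point $x[\tau]$ that minimizes

$$F(x[\tau])+\tfrac\theta2\|x[\tau]-x\|^2. \tag{4}$$

The method **CD-SNCA-R** draws $i^t$ uniformly from $\{0,1,\dots,n\}$.

**Remarks.** Apart from $x[0]=x$, there are at most $n$ candidates in (4). Rounding therefore adds less than one candidate evaluation per iteration on average. Thresholding under an error bound is familiar from active-set identification (Facchinei, Fischer and Kanzow 1998). Here every threshold is tried, so no constant has to be known.

## 5 Theoretical Analysis

The proofs are in Appendix A. We use the following measure of the regularity of $h$.

**Definition 5.1 (Order).** Let $p\in[1,2]$ and $H\ge0$. The function $h$ has *order $p$ at $x$ with constant $H$* if

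$$h_i(x_i+s)\le h_i(x_i)+h_i'(x_i;s)+\tfrac H2|s|^p$$

for each $i$ and all sufficiently small $s$ with $x_i+s\in\operatorname{dom}h_i$.

**Remarks.** The derivative is one-sided, so kinks are allowed. A piecewise smooth $h$ has order $2$ throughout its domain, with $H=0$ if it is polyhedral. The function $\|\cdot\|_p^p$ has order $p$. Every $h$ has order $1$ wherever $\partial h$ is nonempty.

For $1\le i\le n$, define

$$D_i(x)\triangleq F(x)-\min_\eta\mathcal M_i(x,\eta),\qquad r_i(x)\triangleq\operatorname{dist}\big(0,\arg\min_\eta\mathcal M_i(x,\eta)\big),\qquad \Delta_i\triangleq D_i+\tfrac\theta2r_i^2 .$$

Yuan's residual is $\mathcal R\triangleq\frac1n\sum_ir_i$. Let $\Delta_0(x)\ge0$ be $F(x)$ minus the minimum of (4). Let $N\in\{n,n+1\}$ be the number of moves of the method under discussion, and let $\Delta$ be the average of the $\Delta_i$ over these moves.

**Lemma 5.2.** *Let $x\in\operatorname{dom}h$.*

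**(a)** *If move $i$ takes $x$ to $x^+$, then $F(x)-F(x^+)\ge\max\{\Delta_i(x),\frac\theta2\|x^+-x\|^2\}$. Moreover,*

$$\sum_{i=1}^n\Delta_i(x)\ge\sum_{i=1}^nD_i(x)+\tfrac{n\theta}2\mathcal R(x)^2. \tag{5}$$

**(b)** *For $1\le i\le n$, $v\in\partial g(x)$ and $s\in\operatorname{dom}h_i$,*

$$D_i(x)\ge h_i(x_i)-h_i(s)+(\nabla_if(x)-v_i)(x_i-s)-\tfrac{a_i}2(x_i-s)^2. \tag{6}$$

**(c)** *Relative to $\operatorname{dom}h$, the function $F$ is continuous and $D_1,\dots,D_n$ are lower semicontinuous.*

### 5.1 Optimality Analysis

**Definition 5.3.** A point $x\in\operatorname{dom}h$ is

- *critical* if $0\in\nabla f(x)+\partial h(x)-\partial g(x)$;
- *directional* if $F'(x;y-x)\ge0$ for all $y\in\operatorname{dom}h$;
- *coordinate-wise stationary* if $D_i(x)=0$ for $1\le i\le n$, or equivalently $\mathcal R(x)=0$.

We write $\mathcal X$ for the set of coordinate-wise stationary points.

**Theorem 5.4 (Optimality hierarchy).** *Under hypotheses (i)–(iv) alone,*

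$$\{\text{global minimizers}\}\subseteq\mathcal X\subseteq\{\text{directional points}\}\subseteq\{\text{critical points}\}.$$

*Every $x\in\mathcal X$ satisfies $\partial g(x)\subseteq\nabla f(x)+\partial h(x)$.*

**Remarks.** Theorem 5.8 of Yuan (2023) assumes (2) at the stationary point. This can fail at a global minimizer, for example at $x=0$ in the sparse model with $y=0$.

The next estimate takes the place of (2). It bounds the objective gap by the gains available along single coordinates.

**Lemma 5.5.** *Let $h$ have order $p$ with constant $H$ at $\ddot x\in\mathcal X$, and let $\lambda>1$. For all $x\in\operatorname{dom}h$ sufficiently close to $\ddot x$,*

$$F(x)-F(\ddot x)\le\lambda\sum_{i=1}^nD_i(x)+\tfrac L2\|x-\ddot x\|^2+\tfrac H2\|x-\ddot x\|_p^p. \tag{7}$$

### 5.2 Convergence Analysis

Put $q_t\triangleq F(x^t)-\lim_sF(x^s)$. We say that a method *converges linearly with constant $\kappa$* if, almost surely, $x^t$ tends to some $x^\infty\in\mathcal X$ and

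$$\limsup_t q_t^{1/t}\le1-1/\kappa,\qquad\limsup_t\|x^t-x^\infty\|^{2/t}\le1-1/\kappa .$$

**Assumption 5.6 (Luo–Tseng error bound).** The set $\mathcal L$ is bounded, and there are $\delta,\varrho>0$ such that $\operatorname{dist}(x,\mathcal X)\le\delta\mathcal R(x)$ for every $x\in\mathcal L$ with $\mathcal R(x)\le\varrho$.

**Remarks.** The inequality is that of Yuan's Assumption 5.12. If $\mathcal X$ is bounded, it already implies that $\mathcal L$ is bounded. To see this, start anywhere in $\mathcal L$ and, while $\mathcal R>\varrho$, take a move with $r_i>\varrho$. By Lemma 5.2(a), this stops after a total distance of at most $2(F(x^0)-\inf F)/(\theta\varrho)$, at a point within $\delta\varrho$ of $\mathcal X$.

**Theorem 5.7 (Convergence rate for CD-SNCA).** *Let Assumption 5.6 hold. Suppose that each point of $\mathcal X\cap\mathcal L$ is isolated in $\mathcal X$, and that $h$ has order $p$ with constant $H$ at these points.*

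**(a)** *If $p=2$, CD-SNCA converges linearly with constant*

$$\kappa=\max\{n,\ (L+H)\delta^2/\theta\}.$$

**(b)** *If $1\le p<2$, then almost surely $x^t$ converges to a point of $\mathcal X$ and $q_t=O(t^{-p/(2-p)})$.*

**(c)** *Suppose also that $F$ is constant on $\mathcal X\cap\mathcal L$. If $p=2$, there is $\kappa'<\infty$ with $\mathbb E q_{t+1}\le(1-1/\kappa')\mathbb E q_t$ for all $t\ge0$. If $p<2$, then $\mathbb E q_t=O(t^{-p/(2-p)})$.*

**Remarks.** **(i)** The proof of Yuan's Theorem 5.13 applies the error bound as $\|x^t-\ddot x\|\le\delta\mathcal R(x^t)$ for one fixed $\ddot x$. In effect, it treats a unique stationary point. Theorem 5.7 allows several, with a random limit.

**(ii)** That theorem also requires (2) and $\min_ia_i\ge\rho$. Its contraction factor is $1-1/\tilde\kappa$ with $\tilde\kappa\ge n+n(\max_ia_i)\delta^2/\theta$. For polyhedral $h$ we have $\kappa<\tilde\kappa$, because $L\le\sum_ic_i$. Our $\kappa$ is asymptotic, and the time at which this rate sets in may depend on $g$.

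**(iii)** If (2) does hold everywhere, the conclusions for $p=2$ hold for every $h$ and every $\theta>0$, with $L+H$ replaced by $\rho+\max_ia_i$. See Section A.5.

**Theorem 5.8 (Matching lower bound).** *Let $1<p<2$ and $\theta>0$. There is an instance of (1) in $\mathbb R^{12}$, with $f=0$ and $h$ equal to a multiple of $\|\cdot\|_p^p$ restricted to a box, such that:*

- *$\mathcal X=\{0\}$, and $\|x\|\le\delta\mathcal R(x)$ on the whole box for some $\delta$;*
- *for some $x^0$ and $c>0$, every sequence of coordinate moves from $x^0$ satisfies $F(x^t)-\min F\ge c(t+1)^{-p/(2-p)}$ for all $t$.*

**Remarks.** Thus, at an isolated stationary point with $h=\|\cdot\|_p^p$ on a box, the error bound guarantees a linear rate for $p=1$ and for $p\ge2$, and for no $p$ in between.

For non-isolated stationary points we assume that $F$ is locally constant on $\mathcal X$. This follows from the separation condition of Luo and Tseng (1993).

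**Theorem 5.9 (Non-isolated stationary points).**

**(a)** *If Assumption 5.6 holds and $F$ is locally constant on $\mathcal X$, then CD-SNCA satisfies $q_t=O(1/t)$ almost surely.*

**(b)** *For every $\theta>0$ and integer $m\ge3$, there is such an instance in $\mathbb R^3$ in which $h$ is the indicator of a box and $\mathcal X$ is a segment of global minimizers. For some $x^0$ and $c>0$, with probability at least $1/2$,*

$$q_t\ge c(t+1)^{-(m+1)/(m-1)}\quad\text{for all }t.$$

**Theorem 5.10 (Convergence rate for CD-SNCA-R).** *Let Assumption 5.6 hold, let $F$ be locally constant on $\mathcal X$, and let $h$ be piecewise smooth with constant $H$.*

**(a)** *CD-SNCA-R converges linearly with constant $\kappa=(n+1)\max\{1,(4L+4H+\theta)\delta^2/\theta\}$.*

**(b)** *If $F$ is constant on $\mathcal X$, then $\mathbb E q_{t+1}\le(1-1/\kappa')\mathbb E q_t$ for all $t\ge0$, where*

$$\kappa'=\max\Big\{\kappa,\ \frac{4(F(x^0)-\min F)}{\theta\varrho_0^2}\Big\},\qquad\varrho_0=\min\Big\{\varrho,\frac\gamma{3\delta}\Big\}.$$

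**(c)** *If $h$ has no kinks, for instance if $h=0$, then CD-SNCA itself converges linearly with constant $\max\{n,(L+H)\delta^2/\theta\}$.*

Finally, we drop the error bound. A function is *piecewise linear-quadratic* if its domain is a finite union of polyhedra, on each of which it is a polynomial of degree at most two. Following Yuan, we call $x$ *$\epsilon$-approximately coordinate-wise stationary* if $\frac1n\sum_ir_i(x)^2\le\epsilon$.

**Theorem 5.11 (Convergence without an error bound).**

**(a)** *Let $f,h,g$ be piecewise linear-quadratic. Then CD-SNCA converges linearly with some constant $\kappa$. For $0<\epsilon\le1$, the expected number of iterates that are not $\epsilon$-approximately coordinate-wise stationary is at most*

$$C\big(F(x^0)-\inf F+\log(2/\epsilon)\big).$$

*The constants $\kappa$ and $C$ do not depend on $x^0$ or $\epsilon$.*

**(b)** *Let $f,h,g$ be semialgebraic and let $\mathcal L$ be bounded. Then, almost surely, the iterates of CD-SNCA have finite length and converge to a point of $\mathcal X$.*

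**Remarks.** Theorem 5.11 covers every model in Section 2. Its constants depend on the instance, and we do not claim that they are polynomial in $n$. All our upper bounds concern uniform sampling; the cyclic rule is not covered.

## References

- Attouch, H.; Bolte, J.; Redont, P.; Soubeyran, A. 2010. Proximal alternating minimization and projection methods for nonconvex problems. *Math. Oper. Res.* 35.
- Banert, S.; Boţ, R. I. 2019. A general double-proximal gradient algorithm for d.c. programming. *Math. Program.* 178.
- Beck, A.; Hallak, N. 2020. On the convergence to stationary points of deterministic and randomized feasible descent directions methods. *SIAM J. Optim.* 30.
- Bolte, J.; Daniilidis, A.; Lewis, A.; Shiota, M. 2007. Clarke subgradients of stratifiable functions. *SIAM J. Optim.* 18.
- Deng, Q.; Lan, C. 2019. Efficiency of coordinate descent methods for structured nonconvex optimization. arXiv:1909.00918.
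- Dong, H.; Tao, M. 2021. On the linear convergence to weak/standard d-stationary points of DCA-based algorithms for structured nonsmooth DC programming. *J. Optim. Theory Appl.* 189.
- Facchinei, F.; Fischer, A.; Kanzow, C. 1998. On the accurate identification of active constraints. *SIAM J. Optim.* 9.
- Feng, Z.; Yuan, Y. 2026. A perturbed DCA for computing d-stationary points of nonsmooth DC programs. arXiv:2601.02084.
- Greenstein, D.; Hallak, N. 2026. Randomized and oracle-based feasible directions methods for nonsmooth nonconvex constrained optimization. arXiv:2611.07691.
- Hoffman, A. J. 1952. On approximate solutions of systems of linear inequalities. *J. Res. Nat. Bur. Standards* 49.
- Le Thi, H. A.; Huynh, V. N.; Pham Dinh, T. 2026. Finding directional stationary points of DC programs. arXiv:2605.15838.
- Li, G.; Pong, T. K. 2018. Calculus of the exponent of Kurdyka–Łojasiewicz inequality and its applications to linear convergence of first-order methods. *Found. Comput. Math.* 18.
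- Liu, T.; Pong, T. K.; Takeda, A. 2019. A refined convergence analysis of pDCA$_e$ with applications to simultaneous sparse recovery and outlier detection. *Comput. Optim. Appl.* 73.
- Luo, Z.-Q.; Tseng, P. 1993. Error bounds and convergence analysis of feasible descent methods. *Ann. Oper. Res.* 46.
- Maskan, H.; Halvachi, P.; Sra, S.; Yurtsever, A. 2024. Randomized block coordinate DC programming. arXiv:2411.11664.
- Nesterov, Y. 2012. Efficiency of coordinate descent methods on huge-scale optimization problems. *SIAM J. Optim.* 22.
- Pang, J.-S.; Razaviyayn, M.; Alvarado, A. 2017. Computing B-stationary points of nonsmooth DC programs. *Math. Oper. Res.* 42.
- Patrascu, A.; Necoara, I. 2015. Efficient random coordinate descent algorithms for large-scale structured nonconvex optimization. *J. Global Optim.* 61.
- Robinson, S. M. 1981. Some continuity properties of polyhedral multifunctions. *Math. Program. Study* 14.
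- Rockafellar, R. T.; Wets, R. J.-B. 1998. *Variational Analysis.* Springer.
- Tseng, P.; Yun, S. 2009. A coordinate gradient descent method for nonsmooth separable minimization. *Math. Program.* 117.
- Whitney, H. 1935. A function not constant on a connected set of critical points. *Duke Math. J.* 1.
- Yuan, G. 2023. Coordinate descent methods for DC minimization: optimality conditions and global convergence. *AAAI*; arXiv:2109.04228.
- Yuan, Z.; Yuan, G.; Sun, L. 2024. Block coordinate descent methods for structured nonconvex optimization with nonseparable constraints. arXiv:2412.05918.

# Appendix

## A Mathematical Proofs

### A.1 Proof for Lemma 5.2

**(a)** For $i\ge1$, (3) shows that a step $\eta$ lowers $F$ by at least $D_i(x)+\frac\theta2\eta^2$, where $D_i(x)\ge0$ and $|\eta|\ge r_i(x)$. For $i=0$, use (4). Inequality (5) follows from Cauchy–Schwarz.

**(b)** In $D_i(x)\ge F(x)-\mathcal M_i(x,\eta)$, take $\eta=s-x_i$ and use $g(x+\eta e_i)\ge g(x)+v_i\eta$.

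**(c)** A closed convex function of one variable is continuous on its domain. Hence $F$ and $x\mapsto\mathcal M_i(x,s-x_i)$, for $s\in\operatorname{dom}h_i$, are continuous on $\operatorname{dom}h$. The function $D_i$ is the supremum over $s$ of their difference. ∎

### A.2 Proof for Theorem 5.4

At a global minimizer $x$, (3) gives $\mathcal M_i(x,\eta)\ge F(x)$, so $x\in\mathcal X$.

Let $x\in\mathcal X$ and let $v\in\partial g(x)$ be arbitrary. By (6) with $D_i(x)=0$, the point $x_i$ minimizes the convex function

$$s\mapsto h_i(s)+(\nabla_if(x)-v_i)s+\tfrac{a_i}2(s-x_i)^2 .$$

Thus $v_i-\nabla_if(x)\in\partial h_i(x_i)$ for each $i$, and so $v-\nabla f(x)\in\partial h(x)$. It follows that $\langle v,d\rangle\le\langle\nabla f(x),d\rangle+h'(x;d)$. Maximizing over $v$ gives $F'(x;d)\ge0$.

Finally, if $x$ is directional, $v\in\partial g(x)$ and $y\in\operatorname{dom}h$, then

$$\langle v-\nabla f(x),y-x\rangle\le h'(x;y-x)\le h(y)-h(x).$$

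Hence $x$ is critical. ∎

### A.3 Proof for Lemma 5.5

Suppose that (7) fails at points $y^k\to\ddot x$. Put $d^k=y^k-\ddot x$ and choose $v^k\in\partial g(y^k)$. The map $\partial g$ is locally bounded and has a closed graph. After passing to a subsequence, $v^k\to v\in\partial g(\ddot x)$ and each $d_i^k$ has a constant sign $\sigma_i\in\{-1,0,1\}$. Define

$$w_i=h_i'(\ddot x_i;\sigma_i)+(\nabla_if(\ddot x)-v_i)\sigma_i .$$

This is finite, because $\sigma_i$ is a feasible direction and $\partial h_i(\ddot x_i)\ne\emptyset$ by Theorem 5.4.

Linearizing $g$ at $\ddot x$ with this particular subgradient $v$ gives

$$F(y^k)-F(\ddot x)\le\sum_iw_i|d_i^k|+\tfrac L2\|d^k\|^2+\tfrac H2\|d^k\|_p^p .$$

Now apply (6) at $y^k$ with $v^k$ and $s=\ddot x_i$. Convexity gives $h_i(y_i^k)-h_i(\ddot x_i)\ge h_i'(\ddot x_i;\sigma_i)|d_i^k|$, so

$$D_i(y^k)\ge(w_i-o(1))|d_i^k| .$$

If $w_i>0$, then $w_i|d_i^k|\le\lambda D_i(y^k)$ for large $k$. If $w_i\le0$, the same inequality is trivial. Hence (7) holds at $y^k$ for large $k$, a contradiction. ∎

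### A.4 From Gap Estimates to Rates

This section applies to both methods. A sequence $(y^k)$ in $\mathcal L$ *stalls at level $\ell$* if $\Delta(y^k)\to0$ and $F(y^k)\to\ell$. Let $\Lambda$ be the set of all such levels. Lemma 5.2 yields three facts.

- The iterates stall almost surely, since $\sum_t\mathbb E\Delta(x^t)\le F(x^0)-\inf F$.
- Along a sequence stalling at $\ell$, we have $\mathcal R(y^k)\to0$. Each cluster point lies in $\mathcal X\cap\mathcal L$ and has value $\ell$.
- If $\mathcal L$ is bounded, then $\mathcal X\cap\mathcal L$ is compact and $\Lambda\subseteq F(\mathcal X\cap\mathcal L)$.

**Lemma A.1.** *Let $\Lambda$ be finite, $\beta\in[\frac12,1]$ and $\kappa\ge N$. Suppose that every sequence stalling at a level $\ell$ has a term $x$ with*

$$F(x)-\ell\le\kappa\,\Delta(x)^\beta. \tag{8}$$

**(a)** *If $\beta=1$, the method converges linearly with constant $\kappa$.*

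**(b)** *If $\beta<1$, then $q_t=O(t^{-\beta/(1-\beta)})$ almost surely. If also $\beta>\frac12$, the iterates have finite length almost surely.*

**(c)** *Let $\Lambda$ be a singleton. If $\beta=1$, there is $\kappa'$ with $\mathbb Eq_{t+1}\le(1-1/\kappa')\mathbb Eq_t$ for all $t$. If $\beta<1$, then $\mathbb Eq_t=O(t^{-\beta/(1-\beta)})$.*

*Proof.* There is $\epsilon>0$ such that (8) holds whenever $x\in\mathcal L$, $\ell\in\Lambda$ and $0\le F(x)-\ell\le\epsilon$. Otherwise, points violating (8) would form a stalling sequence.

**(a)** Fix $\ell\in\Lambda$ and an integer $s\ge0$. For $t\ge s$, let

$$Z_t=\mathbf 1\{F(x^s)\le\ell+\epsilon\}\,(F(x^t)-\ell)_+ .$$

When $Z_t>0$, the conditional expectation of $Z_t-Z_{t+1}$ given the past is at least

$$\frac1N\sum_i\min\{\Delta_i(x^t),Z_t\}\ge\min\{\Delta(x^t),Z_t/N\}\ge Z_t/\kappa .$$

Hence $\mathbb EZ_t\le\epsilon(1-1/\kappa)^{t-s}$. For each rational $\mu>1-1/\kappa$, it follows that $\sum_t\mu^{-t}Z_t<\infty$ almost surely.

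There are countably many triples $(\ell,s,\mu)$, and on almost every run $q_t=Z_t$ for some $(\ell,s)$ and all $t\ge s$. This proves the rate for $q_t$. The rate for $x^t$ follows from $\|x^{t+1}-x^t\|^2\le2q_t/\theta$.

**(b)** Put $\nu=1/\beta-1$, and consider a run with $q_t>0$ for all $t$; the other runs are eventually constant. Call $t$ *good* if $i^t$ is the first index that maximizes $\Delta_i(x^t)$. These events are independent with probability $1/N$, so good iterations have density $1/N$ almost surely.

At every sufficiently late good iteration, $q_{t+1}\le q_t-(q_t/\kappa)^{1/\beta}$. Convexity of $q\mapsto q^{-\nu}$ then gives

$$q_{t+1}^{-\nu}\ge q_t^{-\nu}+\nu\kappa^{-1/\beta}.$$

Since $q_t$ never increases, $q_t=O(t^{-1/\nu})$. By Cauchy–Schwarz, the distance travelled during iterations $2^j\le t<2^{j+1}$ is at most $(2^{j+1}q_{2^j}/\theta)^{1/2}$. These bounds are summable if $\beta>\frac12$.

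**(c)** Minimizing sequences stall, so $\Lambda=\{\inf F\}$. On $\mathcal L\cap\{F\ge\inf F+\epsilon\}$, the function $\Delta$ is bounded away from zero, since otherwise there would be a second level. Thus (8) holds on all of $\mathcal L$ with a larger constant $\kappa'$. Jensen's inequality gives $\mathbb Eq_{t+1}\le\mathbb Eq_t-(\mathbb Eq_t/\kappa')^{1/\beta}$. This is the claim for $\beta=1$; for $\beta<1$, conclude as in (b). ∎

### A.5 Proof for Theorem 5.7

The set $\mathcal X\cap\mathcal L$ is compact and discrete, so it and $\Lambda$ are finite. Take a sequence stalling at $\ell$ and pass to a subsequence $y^k\to\ddot x$. Then $F(\ddot x)=\ell$. Since $\ddot x$ is isolated in $\mathcal X$, for large $k$ we have

$$\|y^k-\ddot x\|=\operatorname{dist}(y^k,\mathcal X)\le\delta\mathcal R(y^k).$$

If $p=2$, Lemma 5.5 and (5) give

$$F(y^k)-\ell\le\lambda n\cdot\frac1n\sum_iD_i(y^k)+\frac{(L+H)\delta^2}{\theta}\cdot\frac\theta2\mathcal R(y^k)^2\le\max\Big\{\lambda n,\frac{(L+H)\delta^2}\theta\Big\}\Delta(y^k).$$

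Apply Lemma A.1(a) and let $\lambda\downarrow1$ along a sequence. This proves (a).

If $p<2$, the same two estimates give (8) with $\beta=p/2$, and Lemma A.1(b) gives the rate. The iterates converge because they are bounded, their steps tend to zero, and they have finitely many cluster points. This proves (b). Part (c) follows from Lemma A.1(c).

For Remark (iii), sum (6) over $i$ with $s=\ddot x_i$, and use (2) and the convexity of $f$. This gives

$$F(x)-F(\ddot x)\le\sum_iD_i(x)+\tfrac12\big(\rho+\max_ia_i\big)\|x-\ddot x\|^2,$$

which can be used in place of (7). ∎

### A.6 Proof for Theorem 5.8

We place a chain of wells along a path that flips one sign at a time. The flips keep the residual large. The magnitudes of the coordinates record the position along the chain, so that no well can be skipped. The encoding by digits is in the spirit of Whitney (1935).

Multiplying $f,h,g,c_i,\theta$ by one positive number changes neither the moves nor $\mathcal R$. We may therefore take $\theta$ as small as we like. The constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $p$.

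**Step 1: A code.** For $u\in[0,1)$, let $z_l(u)\in\{0,1\}^3$ be the $l$-th octal digit of $u$, written in binary. Put

$$\Phi(u)=(1,1,1)+\sum_{l\ge1}8^{-l/2}z_l(u).$$

Since $\sum_{l\ge1}8^{-l/2}<0.55$, we have $\Phi(u)\in[1,2]^3$. If $u$ and $u'$ first differ in digit $l$, then $|u-u'|\le8^{1-l}$, and

$$\|\Phi(u)-\Phi(u')\|_\infty\ge0.45\cdot8^{-l/2}\gtrsim|u-u'|^{1/2}.$$

For $e=0,1,\dots$ in turn, list the vectors $4^{-e}\Phi(j/N_e)$ for $j=0,\dots,N_e-1$, where $N_e=\lceil4^{e(2-p)}\rceil$. Call the resulting list $b^0,b^1,\dots$, and let $\sigma_m$ be the factor $4^{-e}$ in $b^m$. Summing geometric series gives

$$\sigma_m\asymp(m+1)^{-1/(2-p)},\qquad\sum_{l\ge m}\sigma_l^2\asymp\sigma_m^p .$$

For $m<m'$ we have

$$\sigma_m^{p-2}\|b^m-b^{m'}\|_\infty^2\gtrsim\sum_{l=m}^{m'}\sigma_l^2. \tag{9}$$

Indeed, if $\sigma_{m'}=\sigma_m=4^{-e}$, the left side is $\gtrsim\sigma_m^p(m'-m)/N_e\asymp(m'-m)\sigma_m^2$. Otherwise $\|b^m-b^{m'}\|_\infty\ge\sigma_m/2$, and the left side is $\gtrsim\sigma_m^p$.

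**Step 2: A path.** Put $w^{12m}=(-1)^m(b^m,b^m,b^m,b^m)\in\mathbb R^{12}$. For $0<j<12$, let $w^{12m+j}$ take its first $j$ coordinates from $w^{12m+12}$ and the rest from $w^{12m}$.

Then $w^{k+1}$ differs from $w^k$ only in coordinate $\iota(k)=1+(k\bmod12)$, whose sign flips. The sign pattern of $w^k$ determines $\iota(k)$. Set

$$s_k=\sigma_{\lfloor k/12\rfloor},\qquad T_k=\sum_{j\ge k}s_j^2\asymp s_k^p,\qquad w^\infty=0,\quad s_\infty=T_\infty=0.$$

All entries of $w^k$ have modulus in $[s_k/4,2s_k]$, and $s_k/4\le s_{k+1}\le s_k$.

We claim that if $k<j\le\infty$ and $(j,i)\ne(k+1,\iota(k))$, then

$$s_k^{p-2}\max_{l\ne i}(w_l^k-w_l^j)^2\gtrsim T_k-T_j. \tag{10}$$

If $j-k\le22$, some coordinate $l\neq i$ has opposite signs in $w^k$ and $w^j$. For $j=k+1$ this is the hypothesis, and for $2\le j-k\le22$ at least two signs differ. In this case, and also when $j=\infty$, the left side of (10) is $\gtrsim s_k^p\asymp T_k$.

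Now let $23\le j-k<\infty$, and split the coordinates into four consecutive triples. At most one triple of $w^k$ mixes two code vectors, at most one triple of $w^j$ does, and one triple contains $i$. On some remaining triple, $w^k=\pm b^m$ and $w^j=\pm b^{m'}$, where

$$\lfloor k/12\rfloor\le m\le\lceil k/12\rceil<\lfloor j/12\rfloor\le m'.$$

The code vectors have positive entries, so the two triples are at sup-distance at least $\|b^m-b^{m'}\|_\infty$. Since $s_k\asymp\sigma_m$ and $T_k-T_j\lesssim\sum_{l=m}^{m'}\sigma_l^2$, inequality (9) proves (10).

**Step 3: The instance.** Let $\phi(s)=|s|^p$ and $B(u,s)=\phi(u)-\phi(s)-\phi'(s)(u-s)$. Then

$$B(u,s)\asymp(u-s)^2(|u|+|s|)^{p-2}\qquad\text{for }(u,s)\ne(0,0). \tag{11}$$

Both sides are homogeneous of degree $p$, and their ratio extends to a positive continuous function on $|u|+|s|=1$.

For $0\le k\le\infty$, define

$$W_k(x)=13\theta T_k+\sum_{l=1}^{12}B(x_l,w_l^k).$$

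Take $f=0$ and $c_i=0$. Let $h$ be $\|\cdot\|_p^p$ plus the indicator of $[-2,2]^{12}$, and let $g=\sup_k(\|\cdot\|_p^p-W_k)$. The function $g$ is a supremum of affine functions with bounded coefficients, so it is convex and Lipschitz.

On the box, $F=\min_kW_k\ge0=F(0)$. The minimum over $k$ is attained because $W_k\to W_\infty$, and we call a minimizing index *active*.

Here $\mathcal M_i(x,\eta)=F(x+\eta e_i)+\frac\theta2\eta^2$. If move $i$ takes $x$ to $y$, comparison with the step that sets coordinate $i$ to $w_i^j$ gives

$$F(y)\le W_j(x)-B(x_i,w_i^j)+\tfrac\theta2(x_i-w_i^j)^2\qquad\text{for every }j. \tag{12}$$

**Step 4: The error bound.** We show that $\max_ir_i(x)\gtrsim\|x\|_\infty$ on the box for all small $\theta$. Suppose not. Then there is a sequence of pairs $(\theta,x)$ with $\theta\to0$ and $r=\|x\|_\infty\in(0,2]$, such that each move $i$ has an outcome $y^i$ with $\|y^i-x\|=o(r)$.

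Let $j$ be active at $x$, and let $k_i$ be active at $y^i$. Since $F\le W_\infty=\|\cdot\|_p^p$, (11) shows that $w^j$ and all $w^{k_i}$ have norm $O(r)$. Hence $\nabla W_{k_i}=O(r^{p-1})$ between $x$ and $y^i$, and

$$F(x)\le W_{k_i}(x)\le F(y^i)+o(r^p)\le F(x)+o(r^p). \tag{13}$$

Combining (12), (13) and $\theta r^2=o(r^p)$ gives $B(x_i,w_i^j)=o(r^p)$ for every $i$. Also $\theta T_j\lesssim\theta s_j^p=o(r^p)$. Thus $F(x)=W_j(x)=o(r^p)$.

By (13) and (11), $\|x-w^{k_i}\|_\infty=o(r)$ for every $i$. So eventually $k_i<\infty$ and $r\le3s_{k_i}$. Every entry of $w^{k_i}$ then has modulus at least $r/12$, so $w^{k_i}$ has the sign pattern of $x$.

Therefore $\iota(k_1)=\dots=\iota(k_{12})$. Call this common coordinate $i$, and put $k=k_i$. Apply (12) to $y^i$ with the index $k+1$. The terms for $l\ne i$ cancel, leaving

$$13\theta s_k^2\le\tfrac\theta2(x_i-w_i^{k+1})^2\le\tfrac\theta2(5s_k)^2,$$

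which is false. Hence $\|x\|\le\delta\mathcal R(x)$ on the box for some $\delta$, and $\mathcal X=\{0\}$.

**Step 5: No well is skipped.** For finite $k$, say that $x$ *sits at $k$* if

$$B(x_l,w_l^k)\le1250\,\theta(w_l^k)^2\quad\text{for all }l.$$

For small $\theta$, (11) then gives $|x_l-w_l^k|\le|w_l^k|/2$, and so $s_k/8\le|x_l|\le3s_k$.

Let $x$ sit at $k$, let move $i$ take it to $y$, and let $j$ be active at $y$. Inequality (12) with the index $k$ gives

$$\sum_{l\ne i}B(x_l,w_l^j)\le13\theta(T_k-T_j)+O(\theta s_k^2).$$

Suppose that $j\ne k$. Put $m=\min\{j,k\}$ and $E=|T_k-T_j|\ge s_m^2\ge s_k^2$. For $l\ne i$, both $B(x_l,w_l^j)$ and $B(x_l,w_l^k)$ are $\lesssim\theta E$. All their arguments have modulus at most $3s_m$, so (11) yields

$$s_m^{p-2}\max_{l\ne i}(w_l^j-w_l^k)^2\lesssim\theta E .$$

For small $\theta$, this contradicts (10) unless $\{j,k\}=\{m,m+1\}$ and $i=\iota(m)$.

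In all cases, then, $|j-k|\le1$, and $w^j$ agrees with $w^k$ outside coordinate $i$. Inequality (12) with the index $j$ gives $B(y_i,w_i^j)\le\frac\theta2(x_i-w_i^j)^2$. Since $|x_i|\le3s_k\le48|w_i^j|$ and $49^2/2<1250$, the point $y$ sits at $j$.

Start from $x^0=w^0$. By induction, $x^t$ sits at some $k\le t$, so $\|x^t\|_\infty\ge s_t/8$.

Finally, $F(x)\gtrsim\theta\|x\|_\infty^p$ on the box. Indeed, if $s_k\ge\|x\|_\infty/4$, then $W_k(x)\ge13\theta T_k\gtrsim\theta\|x\|_\infty^p$. Otherwise $\|w^k\|_\infty\le\|x\|_\infty/2$, and (11) gives $W_k(x)\gtrsim\|x\|_\infty^p$. Therefore

$$F(x^t)\gtrsim\theta s_t^p\asymp\theta(t+1)^{-p/(2-p)}.\qquad∎$$

### A.7 Proof for Theorem 5.9

**(a)** A locally constant function takes finitely many values on a compact set, so $\Lambda$ is finite. Let $y^k\to\ddot x$ stall at $\ell$. For large $k$, choose $z^k\in\mathcal X$ with $\|y^k-z^k\|\le2\delta\mathcal R(y^k)$. Then $z^k\to\ddot x$, so eventually $F(z^k)=\ell$.

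Since $\partial h_i(\ddot x_i)\ne\emptyset$, each $h_i$ is Lipschitz near $\ddot x_i$ relative to its domain. The same is therefore true of $F$ near $\ddot x$. By compactness, one local Lipschitz constant $G$ serves for all $\ddot x\in\mathcal X\cap\mathcal L$. Thus

$$F(y^k)-\ell\le2G\delta\mathcal R(y^k)\le2G\delta\sqrt{2\Delta(y^k)/\theta}.$$

Apply Lemma A.1(b) with $\beta=\frac12$.

**(b)** By scaling, take $\theta=1$. Let $h$ be the indicator of $\Omega=[0,\xi]^3$, where $\xi>0$ is small in terms of $m$. Define

$$u_i=x_i-x_3^m\quad(i=1,2),\qquad P(x)=\tfrac12(u_1^2+u_2^2)+\frac{x_3^{m+1}}{m+1}.$$

Take $f=\|x\|^2$ and $c_i=2$. Since $\nabla^2P(0)=\operatorname{diag}(1,1,0)$, the function $\max\{f-x_1-x_2,\ f-P\}$ is convex and Lipschitz on $\Omega$. Let $g$ be a convex Lipschitz extension of it. On $\Omega$,

$$F=\min\{x_1+x_2,\ P\},\qquad\mathcal M_i(x,\eta)=F(x+\eta e_i)+\tfrac12\eta^2 .$$

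Every move is thus the proximal step for a piece that is active at its outcome. These steps are as follows.

- For the linear piece, $\eta=-x_i$ if $i\le2$, and $\eta=0$ if $i=3$.
- For $P$ and $i\le2$, $\eta=-u_i/2$.
- For $P$ and $i=3$, provided that $x_3>0$ and $|u_1|,|u_2|\le x_3^{m-1}$, we have $\eta=-\zeta$ with $x_3^m/2\le\zeta\le2x_3^m$.

For the last claim, note that the univariate objective is convex. Its derivative at $\eta=-\lambda x_3^m$, for $\frac12\le\lambda\le2$, equals $(1-\lambda)x_3^m+O(x_3^{m+1})$.

*The error bound.* Let $r=\max_ir_i(x)$. For each $i\le2$, either $x_i\le r$ or $|u_i|\le2r$. In both cases $x_i\le x_3^m+2r$. If $r\ge x_3^m/8$, this gives $x_i\le10r$.

If $r<x_3^m/8$, then $|u_i|\le x_3^m$, and the $P$-step in coordinate $3$ is longer than $r$. So the shortest outcome of move $3$ is $x$ itself, with the linear piece active. Hence $x_1+x_2\le P(x)\le2x_3^{m+1}$. This forces $|u_i|\ge x_3^m/2>2r$, and so $x_i\le r$.

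Thus $x_1+x_2\le20r\le60\mathcal R(x)$ on $\Omega$. The points with $x_1=x_2=0$ are global minimizers. They therefore form $\mathcal X$, and Assumption 5.6 holds.

*Slow convergence.* Define

$$V=\frac{u_1+u_2}{x_3^{m-1}}+3mx_3,\qquad U=\{x\in\Omega:\ x_3>0,\ u_1,u_2\ge0,\ V\le1\}.$$

On $U$ we have $P\le2x_3^{m+1}<x_3^m\le\min\{x_1,x_2\}$. After a change of one coordinate, the linear piece still exceeds $F(x)$. So every move from $U$ is a $P$-step, and it preserves $x_3>0$ and $u_1,u_2\ge0$.

Move $i\le2$ lowers $V$ by $u_i/(2x_3^{m-1})$. Move $3$ raises each $u_i$ by at most $mx_3^{m-1}\zeta$, multiplies $x_3^{1-m}$ by at most $\frac32$, and lowers $3mx_3$ by $3m\zeta$. It therefore raises $V$ by at most $(u_1+u_2)/(2x_3^{m-1})$. Hence $V(x^t)$, stopped on leaving $U$, is a nonnegative supermartingale.

Start at $x^0=(\xi^m,\xi^m,\xi)$. By the maximal inequality, the probability of ever leaving $U$ is at most $V(x^0)=3m\xi\le\frac12$. Inside $U$ we have $x_3^{t+1}\ge x_3^t-2(x_3^t)^m$, so $(x_3^t)^{1-m}$ grows by a bounded amount per iteration. Consequently,

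$$F(x^t)=P(x^t)\ge\frac{(x_3^t)^{m+1}}{m+1}\ge c(t+1)^{-(m+1)/(m-1)}.$$

Since $\Lambda=\{0\}$, we have $q_t=F(x^t)$ almost surely. ∎

### A.8 Proof for Theorem 5.10

Here $\operatorname{dom}h$ is closed, so $\mathcal X$ is closed by Lemma 5.2(c). Let $x\in\mathcal L$ satisfy $\mathcal R(x)\le\varrho_0$, and let $z$ be a nearest point of $\mathcal X$. Put

$$r=\|x-z\|\le\delta\mathcal R(x)<\gamma/2,\qquad y=x[r].$$

The interval $[x_i-r,x_i+r]$ contains $z_i$ and at most one kink. If it contains a kink, then $y_i$ is that kink; otherwise $y_i=x_i$. So either $y_i=z_i$, or $z_i$ lies in a smooth piece of $h_i$ whose closure contains $y_i$. In both cases,

$$h_i(y_i)\le h_i(z_i)+u_i(y_i-z_i)+\tfrac H2(y_i-z_i)^2\qquad\text{for all }u_i\in\partial h_i(z_i).$$

Choose $v\in\partial g(z)$. By Theorem 5.4, we may take $u=v-\nabla f(z)$. Adding the upper bounds for $f$, $h$ and $-g$ cancels the linear terms and gives

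$$F(y)\le F(z)+\tfrac{L+H}2\|y-z\|^2. \tag{14}$$

Now $\|y-x\|^2\le nr^2$, $\|y-z\|^2\le4nr^2$, and $\Delta_0(x)\ge F(x)-F(y)-\frac\theta2\|y-x\|^2$. Together with (5), these yield

$$F(x)-F(z)\le\Delta_0(x)+\frac{(4L+4H+\theta)\delta^2}\theta\cdot\frac{n\theta}2\mathcal R(x)^2\le\kappa\Delta(x). \tag{15}$$

**(a)** As in Section A.7(a), $\Lambda$ is finite, and along a convergent sequence stalling at $\ell$ the nearest points $z$ eventually have value $\ell$. Apply Lemma A.1(a) to (15).

**(b)** A global minimizer exists and lies in $\mathcal X$, so $F(z)=\min F$ in (15). If instead $\mathcal R(x)>\varrho_0$, then (5) gives $\Delta(x)\ge\theta\varrho_0^2/4$. Thus $F-\min F\le\kappa'\Delta$ on $\mathcal L$, and Lemma 5.2(a) completes the proof.

**(c)** Without kinks, $y=x$. For CD-SNCA, (14) and (5) then give $F(x)-F(z)\le(L+H)\delta^2\Delta(x)/\theta$. Conclude as in (a). ∎

### A.9 Proof for Theorem 5.11

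Consider the potential

$$\Psi(z,v)=f(z)+h(z)+g^*(v)-\langle z,v\rangle .$$

It is a closed convex function plus a quadratic form. Its limiting subdifferential is

$$\partial\Psi(z,v)=(\partial(f+h)(z)-v)\times(\partial g^*(v)-z).$$

Given $x\in\operatorname{dom}h$ and $v\in\partial g(x)$, let $z$ minimize

$$Q(y)=\langle\nabla f(x)-v,y-x\rangle+h(y)-h(x)+\tfrac12\sum_ia_i(y_i-x_i)^2 .$$

By (6), strong convexity and $Q(x)=0$,

$$n\Delta(x)\ge-Q(z)\ge\tfrac12\sum_ia_i(z_i-x_i)^2 .$$

We have $\Psi(x,v)=F(x)$ and $\Psi(z,v)-\Psi(x,v)=Q(z)+O(\|z-x\|^2)$. The optimality of $z$ and the inclusion $x\in\partial g^*(v)$ show that

$$\omega=\big(\nabla f(z)-\nabla f(x)-\operatorname{diag}(a)(z-x),\ x-z\big)\in\partial\Psi(z,v).$$

Hence, for a constant $C_1$ independent of $x$ and $v$,

$$|F(x)-\Psi(z,v)|+\|z-x\|^2+\|\omega\|^2\le C_1\Delta(x). \tag{16}$$

**(a)** The subdifferential of a convex piecewise linear-quadratic function has a graph that is a finite union of polyhedra (Rockafellar and Wets 1998, Proposition 12.30). The same is therefore true of $\partial\Psi$.

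Let $\Pi$ be one of these polyhedra, with points $(\zeta,\omega)$ where $\zeta=(z,v)$. Integrating the subgradients along a segment in $\Pi$ gives

$$\Psi(\zeta_1)-\Psi(\zeta_0)=\tfrac12\langle\omega_0+\omega_1,\zeta_1-\zeta_0\rangle. \tag{17}$$

Put $\Pi_0=\Pi\cap\{\omega=0\}$. If $\Pi_0$ is empty, then $\|\omega\|$ is bounded away from zero on $\Pi$, because projections of polyhedra are closed.

Otherwise, (17) shows that $\Psi$ takes a single value $\ell_\Pi$ on $\Pi_0$. By the bound of Hoffman (1952), each $(\zeta,\omega)\in\Pi$ lies within $C_\Pi\|\omega\|$ of $\Pi_0$. Then (17) gives $|\Psi(\zeta)-\ell_\Pi|\le C_\Pi\|\omega\|^2$.

Let $\Lambda_0$ be the finite set of values $\ell_\Pi$. By (16), there are $\kappa\ge n$ and $\epsilon_0>0$ such that

$$\operatorname{dist}(F(x),\Lambda_0)\le\kappa\Delta(x)\qquad\text{whenever }\Delta(x)\le\epsilon_0. \tag{18}$$

So $\Lambda\subseteq\Lambda_0$, and Lemma A.1(a) gives linear convergence.

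For the count, fix $0<s\le\epsilon_0$ and consider the iterations with $s/2<\Delta(x^t)\le s$. The intervals $(F(x^t)-\Delta_{i^t}(x^t),F(x^t)]$ are disjoint. By (18) and $\Delta_i\le n\Delta$, they lie within $(\kappa+n)s$ of $\Lambda_0$. Each has conditional expected length greater than $s/2$. The expected number of these iterations is therefore at most $4(\kappa+n)|\Lambda_0|$.

The expected number of iterations with $\Delta(x^t)>\epsilon_0$ is at most $(F(x^0)-\inf F)/\epsilon_0$. An iterate that is not $\epsilon$-approximately coordinate-wise stationary has $\Delta(x^t)>\theta\epsilon/2$. Summing over the values $s=2^{-j}\epsilon_0$ that exceed $\theta\epsilon/2$ proves the bound.

**(b)** We use two facts about a proper, lower semicontinuous, semialgebraic function such as $\Psi$ (Bolte et al. 2007; Attouch et al. 2010).

- It has finitely many critical values.
- For each critical point $\bar\zeta$, there are $C_2$ and $\alpha\in[\frac12,1)$ such that $(\Psi(\zeta)-\Psi(\bar\zeta))^\alpha\le C_2\operatorname{dist}(0,\partial\Psi(\zeta))$ whenever $\zeta$ is near $\bar\zeta$ and $\Psi(\zeta)-\Psi(\bar\zeta)$ is positive and small.

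The set $\Gamma=\{(x,v):x\in\mathcal X\cap\mathcal L,\ v\in\partial g(x)\}$ is compact. By Theorem 5.4, it consists of critical points of $\Psi$. On $\Gamma$, the function $\Psi(x,v)=F(x)$ is continuous and takes finitely many values, so it is locally constant. Thus $\Lambda$ is finite, and a finite cover provides one pair $(C_2,\alpha)$ that is valid at every point of $\Gamma$.

Let $(y^k)$ stall at $\ell$. Choose $v^k\in\partial g(y^k)$ and construct $z^k$ as above. Along a subsequence, (16) shows that $(z^k,v^k)$ tends to a point of $\Gamma$ with value $\ell$, and that $\Psi(z^k,v^k)\to\ell$. For large $k$ in this subsequence,

$$F(y^k)-\ell\le C_1\Delta(y^k)+\big(C_2^2C_1\Delta(y^k)\big)^{1/(2\alpha)}.$$

So (8) holds with $\beta=1/(2\alpha)\in(\frac12,1]$. By Lemma A.1, the iterates have finite length almost surely. Their limit lies in $\mathcal X$ because they stall. ∎
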